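\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\W}{W}
\DeclareMathOperator{\Lag}{Lag}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Lip}{Lip}

\title{Lazy Wasserstein Couplings:\\ Essential Uniqueness and Sharp Noise Thresholds\\ for Point Cloud Matching}
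\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A lazy linear coupling matches a target cloud to a reference cloud once and reuses the permutation for all noisy copies of the reference. We determine how much noise it tolerates. Let the reference consist of $N$ independent points in $\R^d$, and let the target be any non-clumping cloud on a $k$-dimensional surface, $2\le k\le d$. The fraction of wrong assignments tends to zero if and only if the noise level is $o(N^{-1/k})$, and it tends to one above this scale. For separated targets and log-concave references, exact optimality is lost at $N^{-1-1/k}$. The main step is a quantitative essential uniqueness theorem for quadratic Euclidean matching: every matching with excess cost $o(N^{-2/k})$ agrees with the optimal one on all but $o(N)$ points.
\end{abstract}

\section{Introduction}

Flow matching \cite{lipman} trains a generative model on pairs of source and target samples. When the samples are point clouds, each pair also needs a correspondence between its points, and the optimal matching gives the shortest trajectories \cite{haviv,klein}. Since an assignment problem at every gradient step is expensive, one would like to precompute it \cite{hui,pds}.

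The \emph{lazy linear coupling} of Piening, Duong and Steidl \cite{pds} aligns each training cloud with a reference cloud and keeps this permutation when noise of size $\sigma$ is added to the reference. They prove that the permutation remains optimal in some neighbourhood of the reference. Their argument rests on the finiteness of the permutation group and does not tell how large this neighbourhood is. In their measurements, the share of correct assignments drops from $93\%$ to $2\%$ as $\sigma$ grows from $0.001$ to $0.15$.

Behind this lies a basic question on optimal matchings. All $N$ points move at once, and the matching can respond along arbitrarily long alternating cycles. Noise far below the spacing of the points might therefore reshuffle the whole assignment. Such \emph{disorder chaos} occurs in many random optimization problems \cite{chatterjee}. It is excluded by \emph{asymptotic essential uniqueness}, the property that all nearly optimal solutions are close to the optimal one. Aldous \cite{aldous} proved this property for assignment problems with independent costs, using their locally tree-like structure. Euclidean costs have no such structure. Stability estimates for transport maps \cite{agt,dm} do not answer the question either, since they do not resolve individual partners. Appendix~\ref{app:related} gives a detailed comparison.

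In this work, we prove essential uniqueness for the quadratic Euclidean cost and deduce the range of validity of lazy couplings. Only one of the two clouds has to be random. Our \textbf{contributions} are as follows.
\begin{itemize}
\item We bound the fraction of points on which any matching differs from the optimal one by its excess cost, uniformly in $N$ and at the optimal cost scale $N^{-2/k}$ (Theorem~\ref{thm:aeu}). The modulus is polynomial for $k\ge3$ and logarithmic for $k=2$.
\item We show that lazy couplings pass from almost entirely right to almost entirely wrong at $\sigma\asymp N^{-1/k}$ (Theorems~\ref{thm:threshold} and~\ref{thm:fixed}).
\item We show that they stop being exactly optimal at $\sigma\asymp N^{-1-1/k}$, and we find the order of the stability radius in \cite{pds} (Theorem~\ref{thm:exact}).
\end{itemize}
The proofs are collected in Appendix~\ref{app:proofs}.

\section{Matchings between Point Clouds}

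\subsection{Wasserstein Geometry of Point Clouds}

Let $N\ge2$ and $[N]=\{1,\dots,N\}$. For $\x,\y\in\R^{d\times N}$ and a permutation $\tau$, put $\|\x\|^2=\frac1N\sum_i|x_i|^2$ and $\y_\tau=(y_{\tau(i)})_i$. The squared Wasserstein distance between the empirical measures is
\[
\W_2^2(\x,\y)=\min_\tau\|\x-\y_\tau\|^2 .
\]
We denote the minimizer by $\pi=\pi(\x,\y)$. It is almost surely unique in all situations below. The \emph{excess cost} of $\tau$ and its \emph{Hamming distance} from $\pi$ are
\[
\exc(\tau)=\|\x-\y_\tau\|^2-\W_2^2(\x,\y),\qquad d_H(\tau,\pi)=\tfrac1N\,\#\{i:\tau(i)\ne\pi(i)\}.
\]

Fix integers $2\le k\le d$ and a number $\Lambda\ge1$, and let $s=N^{-1/k}$. We make the following assumptions throughout.
\begin{itemize}
\item[(A1)] The points $x_1,\dots,x_N$ are i.i.d.\ with a density $\rho\in BV(\R^d)$. Its first moment and the total variation of its gradient are at most $\Lambda$.
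\item[(A2)] The cloud $\y$ is deterministic, or random and independent of $\x$. Its points are distinct, lie in the unit ball, and are covered by at most $\Lambda$ graphs $\{z+g(z):z\in H\}$. Here $H\subset\R^d$ is a $k$-dimensional subspace, which may depend on the graph, and both $g:H\to H^\perp$ and its derivative are $\Lambda$-Lipschitz.
\item[(A3)] The \emph{crowded} sets $\cC_\eta=\{j:|y_j-y_l|<\eta s\text{ for some }l\ne j\}$ satisfy $\E|\cC_\eta|\le\Lambda\eta N$ for $0<\eta\le1$.
\end{itemize}
Assumption (A1) covers Gaussians, their finite mixtures, and uniform distributions on convex bodies. The graph condition is void for $k=d$. For $k<d$, it admits triangle meshes and compact $C^2$ submanifolds. Assumption (A3) holds for i.i.d.\ samples from a bounded density on such a set. It also holds if $\y$ is \emph{separated}, by which we mean $|y_j-y_l|\ge s/\Lambda$ for all $j\ne l$. Constants $c,C>0$ depend only on $d$ and $\Lambda$ and may change from line to line.

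\subsection{Laguerre Cells and Spanning Trees}

For a potential $\psi\in\R^N$ with $\psi_1=0$, define
\[
u(x)=\max_j\big(\langle x,y_j\rangle-\psi_j\big),\qquad \gap_i(j)=u(x_i)-\langle x_i,y_j\rangle+\psi_j\ \ge0 .
\]
The \emph{Laguerre cell} $\Lag_j$ is the set of $x$ at which $j$ attains the maximum. Let $J(x)$ be the maximizing index, which is unique for almost every $x$. For $j\in[N]$ and an edge $e=\{j,l\}$, put
\[
m_j=\int_{\Lag_j}\rho\dd x,\qquad \ell_e=|y_j-y_l|,\qquad w_e=\frac1{\ell_e}\int_{\Lag_j\cap\Lag_l}\rho\dd\mathcal H^{d-1}.
\]
We regard the $w_e$ as conductances on the vertex set $[N]$. The \emph{weighted spanning tree} of this network takes the value $T$ with probability proportional to $\prod_{e\in T}w_e$.

Leaving out one point singles out a potential. The tree structure in the next lemma is known \cite{css,rst}, and the computation of its law parallels that of \cite{mordant} for independent costs.

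\begin{lemma}\label{lem:tree}
Fix $\y$. Almost surely, there is exactly one $\psi$ for which the sets $e_i=\{j:\gap_i(j)=0\}$, $i<N$, are the edges of a spanning tree $T$ of $[N]$. It is a function of $x_1,\dots,x_{N-1}$ and has the following properties.
\begin{itemize}
\item[(a)] Root $T$ at $J(x_N)$. Then $\pi(N)$ is the root, $\pi(i)$ is the endpoint of $e_i$ farther from the root, and $\exc(\tau)=\frac2N\sum_i\gap_i(\tau(i))$ for all $\tau$.
\item[(b)] The law of $\psi$ is absolutely continuous. Given $\psi$, the tree $T$ is the weighted spanning tree of $w$.
\item[(c)] Each $m_j$ has the law $\mathrm{Beta}(1,N-1)$.
\end{itemize}
\end{lemma}

By (a), it costs nothing to pass a point from its partner to the parent of that partner. A competitor can thus change all assignments along a long path of $T$ and pay only at its end. The main difficulty is to show that long paths cover few vertices, although the conductances are neither bounded above nor below. Let $b_n$ be the number of edges of $T$ whose removal leaves two components with at least $n$ vertices each. Put
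\[
M(\delta)=\delta^{-C}\quad\text{if }k\ge3,\qquad M(\delta)=\exp(\delta^{-C})\quad\text{if }k=2 .
\]

\begin{theorem}\label{thm:backbone}
For every $\delta\in(0,\frac12]$, there is an integer $n\le M(\delta)$ such that $\E\, b_n\le C\delta N$ for all $N$.
\end{theorem}

The proof rests on an exchange symmetry between a piece of the tree and a detour around it. This symmetry turns long paths into functions of small Dirichlet energy at every scale. If the paths covered a positive fraction of the vertices, these functions would contradict $k\ge2$.

\subsection{Essential Uniqueness}

From now on, $\omega$ denotes a modulus of the form
\[
\omega(t)=Ct^{c}\quad\text{if }k\ge3,\qquad \omega(t)=C\big(\log(1+1/t)\big)^{-c}\quad\text{if }k=2 .
\]

\begin{theorem}\label{thm:aeu}
Every random permutation $\tau$, with arbitrary dependence on $\x$ and $\y$, satisfies
\[
\E\,d_H(\tau,\pi)\ \le\ \omega\big(N^{2/k}\,\E\exc(\tau)\big).
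\]
\end{theorem}

By Birkhoff's theorem, the same bound holds for the mass that a fractional plan puts outside the optimal matching. Hence any approximate solver with additive error $o(N^{-2/k})$ identifies almost all optimal pairs. For instance, the entropic plan with regularization $\lambda$ has excess cost at most $\lambda\log N$, so it concentrates on $\pi$ when $\lambda\log N=o(N^{-2/k})$.

\section{Lazy Linear Wasserstein Couplings}

Let $\bZ=(Z_1,\dots,Z_N)$ consist of independent standard Gaussian vectors, independent of the clouds. For $0<\sigma\le1$, we measure the noise in units of the spacing,
\[
\eps=\sigma/s=\sigma N^{1/k}.
\]

\paragraph{Random References.}
Take $\x$ as the reference, $\x+\sigma\bZ$ as the source and $\y$ as the target. The lazy inner plan of \cite{pds} uses $\pi$, while the Wasserstein inner plan uses $\pi^\sigma=\pi(\x+\sigma\bZ,\y)$. Put $\err(\sigma)=\E\,d_H(\pi^\sigma,\pi)$.

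\begin{theorem}\label{thm:threshold}
We have $\E\exc(\pi^\sigma)\le C\sigma^2$ and
\[
\max\big\{1-C\eps^{-1/2},\ c\min(\eps,1)-Cs\big\}\ \le\ \err(\sigma)\ \le\ \omega(\eps).
\]
In particular, as $N\to\infty$, we have $\err(\sigma_N)\to0$ if and only if $\sigma_NN^{1/k}\to0$. If $\sigma_NN^{1/k}\to\infty$, then $\err(\sigma_N)\to1$.
\end{theorem}

Thus optimal matchings show no disorder chaos. Moving all points together destroys the assignment at the scale at which a single point leaves its cell, and this scale depends on the intrinsic dimension of the target. Taking $\tau=\pi^\sigma$ also shows that the factor $N^{2/k}$ in Theorem~\ref{thm:aeu} cannot be replaced by $o(N^{2/k})$.

\paragraph{Fixed References.}
In \cite{pds}, the reference is a fixed barycenter and the targets are sampled from shapes. For full-dimensional shapes, we cover this situation by exchanging the roles of the clouds. Now $\y$ is the reference and $\x$ is the target.

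\begin{theorem}\label{thm:fixed}
Let $k=d$, let $\y$ be any separated cloud, and let $\rho$ be supported in the unit ball. Then $\tilde\pi^\sigma=\pi(\x,\y+\sigma\bZ)$ satisfies
\[
1-C\eps^{-1/2}\ \le\ \E\,d_H(\tilde\pi^\sigma,\pi)\ \le\ \omega(\eps).
\]
\end{theorem}

\paragraph{Exact Optimality.}
We return to a random reference. Let $R_*$ be the largest radius such that $\pi$ is optimal for $(\x',\y)$ whenever $\|\x'-\x\|\le R_*$. Its positivity is the stability result of \cite[Section~3.1]{pds}.

\begin{theorem}\label{thm:exact}
Let $\y$ be separated, let $\rho$ be log-concave, and let $N\ge C$. Then, for all $t>0$,
\[
c\min(N\eps,1)\le\P(\pi^\sigma\ne\pi)\le CN\eps,\qquad
1-e^{-ct}\le\P\big(R_*\le tN^{-3/2-1/k}\big)\le Ct .
\]
\end{theorem}

The lazy plan therefore stays almost entirely correct for noise levels $N$ times larger than those for which it is exact.

\paragraph{Uniform Clouds.}
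Aldous' notion measures the excess cost relative to the optimal cost. In this form, our results give a dichotomy.

\begin{corollary}\label{cor:uniform}
Let $\x$ and $\y$ be independent uniform samples from a cube in $\R^d$. For $d\ge3$, the condition $\E\exc(\tau_N)=o(\E\W_2^2(\x,\y))$ implies $\E\,d_H(\tau_N,\pi)\to0$. For $d=2$, there are $\tau_N$ that satisfy this condition and have $\E\,d_H(\tau_N,\pi)\to1$.
\end{corollary}

\section{Conclusion}

We proved that quadratic Euclidean matchings are essentially unique at the cost scale $N^{-2/k}$. Lazy linear couplings consequently have three regimes. They are exact for $\sigma\ll N^{-1-1/k}$, correct on almost all points for $\sigma\ll N^{-1/k}$, and wrong on almost all points for $\sigma\gg N^{-1/k}$. These scales are optimal, but we do not claim that the modulus $\omega$ is. In particular, we expect a power law also for $k=2$. One cloud must be sampled from a density on $\R^d$, so matchings between two surface clouds are not covered. Neither are targets on curves. Finally, our results concern the couplings and make no claim about the sample quality of trained networks.

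\appendix
\section{Background and Proofs}\label{app:proofs}

Throughout, $X\sim\rho$ and $Z\sim\mathcal N(0,I_d)$ are independent of each other and of everything else. We use two consequences of (A1) repeatedly:
\begin{equation}\label{eq:shift}
\|\rho(\cdot-\xi)-\rho\|_{L^1}\le\Lambda|\xi|,\qquad \P(|X+tZ|>R)\le C/R\quad(0\le t\le1).
\end{equation}
For $h:[N]\to\R^q$ and $e=\{j,l\}$, put $|\nabla_eh|=|h(j)-h(l)|$. The Dirichlet energy is $\cE(h)=\sum_ew_e|\nabla_eh|^2$, and the weighted degree is $\deg(j)=\sum_{e\ni j}w_e$.

\subsection{The Spanning Tree of a Matching}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
\textbf{Existence and uniqueness:}
Consider the transport problem that maximizes the total inner product, with supply $N$ at each of $x_1,\dots,x_{N-1}$ and demand $N-1$ at each $y_j$. Let $\psi$ be dual optimal, and join $i<N$ to $j$ if $\gap_i(j)=0$. This bipartite graph supports an optimal plan. A component with $p$ sources and $q$ targets satisfies $pN=q(N-1)$, so the graph is connected. A cycle would force a relation $\sum_a\langle x_{i_a},y_{j_a}-y_{j_{a+1}}\rangle=0$ with distinct $i_a$ and nonzero coefficients, which has probability zero. Hence the graph is a tree with $2N-2$ edges. Each source has at least two neighbours, because its supply exceeds a single demand. So it has exactly two, and the $e_i$ form a spanning tree.

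Conversely, suppose that the $e_i$ of some potential form a spanning tree. Rooting it at $j$ and sending $x_i$ to the farther endpoint of $e_i$ gives a bijection onto $[N]\setminus\{j\}$ with zero gaps. The sum of these $N$ bijections is a feasible plan with zero gaps, so it is optimal. Its support is connected, so complementary slackness leaves only one dual optimizer with $\psi_1=0$.

\textbf{Part (a):}
The sum $\sum_i\big(\langle x_i,y_{\tau(i)}\rangle+\gap_i(\tau(i))\big)$ does not depend on $\tau$, and the stated permutation has zero gaps.

\textbf{Part (b):}
Fix a spanning tree with labelled edges $e_i=\{j_i,l_i\}$, and put $t_i=\langle x_i,y_{j_i}-y_{l_i}\rangle$. The equations $\psi_{j_i}-\psi_{l_i}=t_i$ define a linear bijection between $t$ and $(\psi_2,\dots,\psi_N)$ with determinant $\pm1$. The labelled tree occurs precisely when $x_i\in\Lag_{j_i}\cap\Lag_{l_i}$ for all $i$ and this $\psi$, up to a null set. Since $\mathrm dx_i=\ell_{e_i}^{-1}\dd\mathcal H^{d-1}\dd t_i$, the joint density of $\psi$ and the labelled tree is $\prod_iw_{e_i}$. Every tree has $(N-1)!$ labellings, and (b) follows.

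\textbf{Part (c):}
We use an exchangeability argument in the spirit of \cite{tukey}. Add $p$ independent points $X_1,\dots,X_p\sim\rho$. Consider the almost surely unique best assignment of all $N-1+p$ points in which $j$ receives $p$ points and every other index receives one. If all $X_a$ lie in $\Lag_j$, then rooting $T$ at $j$ gives an assignment with zero gaps, so the best assignment sends all $X_a$ to $j$. Conversely, if it does so, then it matches $x_1,\dots,x_{N-1},X_a$ optimally to $\y$, and $J(X_a)=j$ by (a). By exchangeability, $\E m_j^p=\binom{N-1+p}{p}^{-1}$. These are the moments of $\mathrm{Beta}(1,N-1)$.
\end{proof}

\subsection{Estimates for Laguerre Cells}

The first lemma shows that near ties are rare.

\begin{lemma}\label{lem:ties}
\emph{(a)} For Lipschitz $f:\R^d\to\R$, we have $\E f(X+tZ)-\E f(X)\le C\Lip(f)\,t^2$.

\emph{(b)} Let $f$ be the maximum of finitely many affine functions with slopes of norm at most $2$. Let $A$ be the set of $x$ at which one of them equals $f(x)$, another one is at least $f(x)-r$, and their slopes differ by at least $\beta$. Then $\P(X\in A)\le Cr/\beta^2$.
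\end{lemma}

\begin{proof}
Since $\E Z=0$, the difference in (a) equals
\[
\int_0^t\E\int\langle Z,\nabla f(x)\rangle\big(\rho(x-t'Z)-\rho(x)\big)\dd x\dd t' ,
\]
and \eqref{eq:shift} applies. For (b), let $x\in A$, and let $p,p'$ be the two slopes. Then
\[
f(x+tZ)-f(x)-t\langle p,Z\rangle\ge\big(t\langle p'-p,Z\rangle-r\big)_+ .
\]
For $t=6r/\beta$, this gives $\E f(x+tZ)-f(x)\ge t\beta/\sqrt{2\pi}-r\ge r$. Outside $A$, the same difference is nonnegative by convexity. Now apply (a).
\end{proof}

The second lemma contains all the geometry that we need. Parts (b) and (c) replace an isoperimetric inequality, following the semigroup idea of \cite{ledoux}.

\begin{lemma}\label{lem:cells}
Fix $\y$. For almost every $\psi$, the following holds.
\begin{itemize}
\item[(a)] $\sum_ew_e\ell_e^2\le\Lambda$.
\item[(b)] For all $h:[N]\to\R^q$ with $|h|\le1$ and all $t>0$,
\[
\E\big|h(J(X+tZ))-h(J(X))\big|\le Ct\Big(1+\sum_ew_e\ell_e|\nabla_eh|\Big)\le Ct\big(1+\sqrt{\cE(h)}\big).
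\]
\item[(c)] For every $R\ge1$, there are $v_j\ge0$ with $\sum_jv_j\le CR^k$ such that
\[
\P\big(x+tZ\in\Lag_j\cap B(0,R)\big)\le t^{-k}v_j\qquad\text{for all }x,\ j\text{ and }t>0 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Parts (a) and (b):}
For almost every $\psi$, no three of the affine functions defining $u$ agree on a hyperplane. Suppose first that $\rho\in C_c^\infty$. The divergence theorem on each cell gives
\[
\sum_ew_e\ell_e^2=-\int\langle\nabla u,\nabla\rho\rangle\le\int|\nabla\rho| .
\]
The function $(h\circ J)\rho$ has total variation at most $\sum_ew_e\ell_e|\nabla_eh|+\int|\nabla\rho|$. The $L^1$ translation estimate for this function and for $\rho$ yields
\[
\int\big|h(J(x+\xi))-h(J(x))\big|\rho(x)\dd x\le|\xi|\Big(\sum_ew_e\ell_e|\nabla_eh|+2\int|\nabla\rho|\Big).
\]
For general $\rho$, choose $0\le\rho_n\in C_c^\infty$ with $\sum_n\|\rho_n-\rho\|_{L^1}<\infty$ and $\limsup\int|\nabla\rho_n|\le\Lambda$. By Fubini's theorem, the conductances of $\rho_n$ converge to those of $\rho$ for almost every $\psi$. Both inequalities pass to the limit. Taking $\xi=tZ$ gives the first bound in (b). The second follows from (a) and the Cauchy--Schwarz inequality.

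\textbf{Part (c):}
Assign each index to one graph containing its point. Consider the indices of one graph, and write $y_j=z_j+g(z_j)$. The $z_j$ are distinct, and $|z_j|\le1$. Let $p+q\in\Lag_j\cap B(0,R)$ with $p\in H$ and $q\in H^\perp$. For every index $l$ of this graph, Taylor's formula gives
\[
\psi_l-\psi_j\ge\langle p+q,y_l-y_j\rangle\ge\big\langle p+Dg(z_j)^{\mathsf T}q,\,z_l-z_j\big\rangle-\tfrac{\Lambda R}2|z_l-z_j|^2 .
\]
With $\tilde\psi_l=\psi_l+\frac{\Lambda R}2|z_l|^2$, this reads
\[
\tilde\psi_l-\tilde\psi_j\ge\big\langle p+Dg(z_j)^{\mathsf T}q+\Lambda Rz_j,\,z_l-z_j\big\rangle .
\]
For fixed $q$, the slice of $\Lag_j\cap B(0,R)$ therefore has a translate inside $\widetilde{\Lag}_j\cap B(0,3\Lambda R)$, where $\widetilde{\Lag}_j\subset H$ are the Laguerre cells of $(z_l,\tilde\psi_l)_l$. Let $v_j$ be the $k$-dimensional volume of this last set. The cells of one graph overlap in null sets, so $\sum_jv_j\le CR^k$. To conclude, condition on the $H^\perp$-component of $Z$. The $H$-component of $tZ$ has density at most $t^{-k}$.
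\end{proof}

\subsection{Long Paths in Weighted Spanning Trees}

The next proposition is the core of the argument. It holds for every finite connected network. Below, $L$ and $L_*$ range over $1,2,4,8,\dots$

\begin{proposition}\label{prop:network}
Let $T$ be the weighted spanning tree of a connected network on $[N]$. Fix sets $S,\cG,\cB\subset[N]$ such that $\deg\le D$ outside $\cB$. Let $K$ be the smallest subtree of $T$ containing $S$. For each $L$, one can construct from $K$ a number
\[
q_L\ge\frac{|K\cap\cG|}{3L}-2|S|-|\cB|,
\]
disjoint sets $A_1,\dots,A_{q_L}\subset\cG$ of $L$ vertices each, and a function $h^L:[N]\to[0,1]^{q_L}$ with $\sum_ah^L_a\le1$ and $h^L_a=1$ on $A_a$. These functions satisfy, for every $L_*$,
\begin{equation}\label{eq:energy}
\E\sum_{L\le L_*}L\,\cE(h^L)\le8\sum_{j\in\cG}\deg(j)+12L_*D\sqrt{N|S|}.
\end{equation}
\end{proposition}

\begin{proof}
We may assume $|S|\ge2$, since otherwise $q_L=0$ works. For a subgraph $U$, let $w(U)$ be the product of its conductances. Let $\cZ(U)$ be the total weight of the spanning forests in which every component contains exactly one vertex of $U$. By the matrix-tree theorem, $\cZ(U)$ is the determinant of the network Laplacian with the rows and columns of $U$ removed.

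Call a tree \emph{admissible} if it contains $S$ and all its leaves lie in $S$. An admissible tree equals $K$ if and only if it is contained in $T$. Hence the law of $K$ is
\[
\P(K)=w(K)\cZ(K)/\cZ(\{1\}).
\]
A \emph{node} of $K$ is a vertex that lies in $S$ or has at least three neighbours in $K$. There are at most $2|S|$ nodes. They cut $K$ into at most $2|S|$ paths, called \emph{segments}.

\textbf{Bridges:}
A \emph{bridge} of $K$ is an unoriented simple path $\gamma$ with distinct endpoints $\gamma^\pm$ in $K$ and no other vertex in $K$. Single edges, including those of $K$, are allowed. Put
\[
c_K(\gamma)=w(\gamma)\cZ(K\cup\gamma)/\cZ(K).
\]
If $h$ is the harmonic extension of a function $\phi$ on the vertices of $K$, then
\begin{equation}\label{eq:schur}
\cE(h)=\sum_\gamma c_K(\gamma)\,|\phi(\gamma^+)-\phi(\gamma^-)|^2 .
\end{equation}
Indeed, let $G$ be the inverse of the Laplacian restricted to the complement of $K$. The Schur complement shows that $\cE(h)$ is the energy of $\phi$ for the conductances $w_{jl}+\sum_{a,b\notin K}w_{ja}G(a,b)w_{bl}$. By Cramer's rule and the Leibniz expansion, $G(a,b)$ is the sum of $w(\zeta)\cZ(K\cup\zeta)/\cZ(K)$ over all simple paths $\zeta$ from $a$ to $b$ outside $K$. This proves \eqref{eq:schur}.

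For an edge $e\in\gamma$, we have $c_K(\gamma)=w_e\,\P(\gamma\setminus e\subset T\mid K)$. On this event, $\gamma\setminus e$ consists of the tree paths from the two ends of $e$ to $K$. For fixed $e$, the events of different bridges are thus disjoint, and $\sum_{\gamma\ni e}c_K(\gamma)\le w_e$. Write $|\gamma|_A$ for the number of vertices of $\gamma$ in a set $A$. We obtain
\begin{equation}\label{eq:kac}
\sum_{\gamma\ni j}c_K(\gamma)\le\deg(j),\qquad \sum_\gamma c_K(\gamma)|\gamma|_A\le\sum_{j\in A}\deg(j).
\end{equation}
Finally, if $\gamma$ is not an edge of $K$, then
\begin{equation}\label{eq:swap}
\P(K)\,c_K(\gamma)=w(K\cup\gamma)\,\cZ(K\cup\gamma)/\cZ(\{1\})
\end{equation}
depends only on the graph $K\cup\gamma$. This is the exchange symmetry. To use it, let $\gamma^*$ be the path in $K$ between the endpoints of $\gamma$. We call $\gamma$ \emph{internal} if no interior vertex of $\gamma^*$ is a node, and \emph{external} otherwise.

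\textbf{Exchanging internal bridges:}
For internal $\gamma$, replace $\gamma^*$ by $\gamma$ in $K$. The result $K'$ is admissible, and $\gamma^*$ is an internal bridge of $K'$ with tree path $\gamma$. The map $(K,\gamma)\mapsto(K',\gamma^*)$ is an involution. It fixes the pair if $\gamma$ is an edge of $K$, and otherwise it preserves \eqref{eq:swap}. With \eqref{eq:kac}, this gives
\begin{equation}\label{eq:internal}
\E\sum_{\gamma\text{ internal}}c_K(\gamma)|\gamma^*|_\cG=\E\sum_{\gamma\text{ internal}}c_K(\gamma)|\gamma|_\cG\le\sum_{j\in\cG}\deg(j).
\end{equation}

\textbf{Exchanging external bridges:}
Consider the triples $(K,\gamma,j)$ in which $\gamma$ is external and $j\notin\cB$ is an endpoint of $\gamma$ that is not a node. We claim that
\begin{equation}\label{eq:external}
\sum_{(K,\gamma,j)}\P(K)\,c_K(\gamma)\le6D\sqrt{N|S|}.
\end{equation}
Put $t=\sqrt{N/|S|}$. By \eqref{eq:kac}, the triples with $|\gamma|_{[N]\setminus\cB}>t$ contribute at most $2DN/t$.

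For any triple, let $l$ be the other endpoint of $\gamma$. Follow $\gamma^*$ from $j$ to its first node $z\ne l$, and call this path $\gamma'$. Form $K'$ by deleting the edges and interior vertices of $\gamma'$ and adding $\gamma$. Then $K'$ is a tree containing $S$. The vertex $j$ keeps two neighbours, the node $z$ loses one, and $l$ gains one. So $K'$ is admissible, $l$ is a node of $K'$, and $j$ is not. The path in $K'$ from $j$ to $z$ starts with $\gamma$, and its first node is $l\neq z$. Hence $(K,\gamma,j)\mapsto(K',\gamma',j)$ is an involution on the triples, and it preserves \eqref{eq:swap}.

Suppose that $|\gamma|_{[N]\setminus\cB}\le t$. In $K'$, the path $\gamma$ is an end piece of a segment. Counted from that end, $j$ is among the first $t$ vertices outside $\cB$. Given $K'$, this leaves at most $4|S|t$ choices for $j$. For each of them, the sum of $c_{K'}(\gamma')$ is at most $D$ by \eqref{eq:kac}. These triples thus contribute at most $4D|S|t$, which proves \eqref{eq:external}.

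\textbf{Test functions:}
Choose a direction on each segment. Deleting the nodes and the vertices of $\cB$ from $K$ leaves at most $2|S|+|\cB|$ paths. Along each of them, group the successive vertices of $\cG$ into blocks of $3L$ and discard the remainder. At most $3L(2|S|+|\cB|)$ vertices of $K\cap\cG$ are deleted or discarded. So the number $q_L$ of blocks satisfies the stated bound.

For a vertex $j$ on the segment of block $a$, let $\nu_a(j)$ count the vertices of the block up to and including $j$. Put
\[
\phi_a(j)=\min\{\nu_a(j)/L,\ 1,\ 3-\nu_a(j)/L\},
\]
and put $\phi_a=0$ on the rest of $K$. The functions $\phi_a$ have disjoint supports and vanish at the nodes and on $\cB$. Each equals $1$ on the middle third $A_a$ of its block. Let $h^L$ be the harmonic extension of $\phi=(\phi_a)_a$. The maximum principle gives $h_a^L\ge0$ and $\sum_ah^L_a\le1$.

For an internal bridge, $\gamma^*$ lies in one segment, and at most two coordinates of $\phi$ are nonzero at its endpoints. Hence
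\[
|\phi(\gamma^+)-\phi(\gamma^-)|^2\le2\min(1,|\gamma^*|_\cG/L)^2 .
\]
For an external bridge, the left side is at most $|\phi(\gamma^+)|^2+|\phi(\gamma^-)|^2$. This is at most the number of endpoints that are neither nodes nor in $\cB$. Insert both bounds into \eqref{eq:schur}, and use the dyadic sums
\[
\sum_LL\min(1,r/L)^2\le4r,\qquad\sum_{L\le L_*}L\le2L_* .
\]
Then \eqref{eq:internal} and \eqref{eq:external} give \eqref{eq:energy}.
\end{proof}

We now compare \eqref{eq:energy} with a lower bound for the energy at each scale.

\begin{proof}[Proof of Theorem~\ref{thm:backbone}]
\textbf{Parameters:}
Let $L_*$ be minimal with
\begin{equation}\label{eq:Lstar}
\sum_{L\le L_*}L^{1-2/k}\ge\delta^{-15}.
\end{equation}
It exists because $k\ge2$, and $L_*\le M(\delta)$. Put $\eta=\delta^2/L_*$, $\theta=\eta^8$ and $n=\lceil\theta^{-1}+C_0\delta^{-6k}L_*\rceil$, where the constant $C_0$ is chosen below. Then $n\le M(\delta)$. Since $b_n=0$ for $N<n$, we assume $N\ge n$.

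Let $S$ contain each vertex independently with probability $\theta$, independently of everything else. Put
\[
\cG=\{j\notin\cC_\delta:\ \delta\le Nm_j\le\delta^{-1}\},\qquad D=\frac1{\eta^3Ns^2},\qquad\cB=\{j:\deg(j)>D\}.
\]
Lemma~\ref{lem:tree}(c) and (A3) give $\E(N-|\cG|)\le C\delta N$. Lemma~\ref{lem:cells} applies almost surely by Lemma~\ref{lem:tree}(b). Its part (a) gives $\sum_{j\notin\cC_t}\deg(j)\le2\Lambda(ts)^{-2}$ for every $t$. Consequently,
\[
\sum_{j\in\cG}\deg(j)\le C\delta^{-2}s^{-2},\qquad\E|\cB|\le\E|\cC_\eta|+2\Lambda\eta N\le C\eta N .
\]
We apply Proposition~\ref{prop:network} conditionally on $(\y,\psi,S)$. Since $L_*D\,\E\sqrt{N|S|}\le L_*\eta s^{-2}\le s^{-2}$, we get
\begin{equation}\label{eq:upper}
\E\sum_{L\le L_*}L\,\cE(h^L)\le C\delta^{-2}s^{-2}.
\end{equation}

\textbf{Energy at one scale:}
Let $\Omega$ be the event that $|K\cap\cG|\ge6\delta N$ and $2|S|+|\cB|\le\delta N/L_*$. Fix an outcome in $\Omega$ and a scale $L\le L_*$, and write $h=h^L$. Then $Lq_L\ge\delta N$. The masses $m(A_a)=\sum_{j\in A_a}m_j$ thus satisfy
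\[
\sum_am(A_a)\ge\delta^2,\qquad m(A_a)\le\frac{L}{\delta N}.
\]
If $J(X)\in A_a$, then $|h(J(X+tZ))-h(J(X))|\ge1-h_a(J(X+tZ))$. Take expectations over $X$ and $Z$ only. For $t\le1\le R$, Lemma~\ref{lem:cells}(c) and $\sum_ah_a\le1$ give
\begin{align*}
\E\big|h(J(X+tZ))-h(J(X))\big|
&\ge\delta^2-\frac CR-\sum_am(A_a)\sum_jt^{-k}v_jh_a(j)\\
&\ge\delta^2-\frac CR-C\Big(\frac Rt\Big)^k\frac L{\delta N}.
\end{align*}
Choose $R=C_1\delta^{-2}$ and $t=C_2\delta^{-4}L^{1/k}s$. For suitable constants $C_1$ and $C_2$, the right side is at least $\delta^2/2$. By Lemma~\ref{lem:cells}(b), it follows that $1+\sqrt{\cE(h)}\ge c\delta^2/t$. Since $N\ge n$, we have $t\le C_2C_0^{-1/k}\delta^2$. For large $C_0$, this ensures $t\le1$ and $c\delta^2/t\ge2$. Hence
\[
\cE(h^L)\ge c\,\delta^{12}L^{-2/k}s^{-2}\qquad\text{on }\Omega .
\]

\textbf{Summing over scales:}
Together with \eqref{eq:Lstar} and \eqref{eq:upper}, this yields $\P(\Omega)\le C\delta$. By Markov's inequality, the second condition in $\Omega$ fails with probability at most $C\eta L_*/\delta=C\delta$. Therefore $\E|K|\le C\delta N$. An edge counted by $b_n$ belongs to $K$ if $S$ meets both of its sides. Given $T$, this has probability at least $(1-e^{-1})^2$, because $n\theta\ge1$. Thus $\E b_n\le C\delta N$.
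\end{proof}

\subsection{Essential Uniqueness}

\begin{proof}[Proof of Theorem~\ref{thm:aeu}]
Fix $\delta\in(0,\frac12]$ and take $n$ from Theorem~\ref{thm:backbone}. Root $T$ as in Lemma~\ref{lem:tree}(a), and put $e_N=\{\pi(N)\}$.

\textbf{Many changes require many jumps:}
Let $\kappa=\tau\circ\pi^{-1}$. Call a vertex $j$ a \emph{jump} if $\kappa(j)$ is neither $j$ nor the parent of $j$, and let $\cJ$ be the set of jumps. Thus $\pi(i)\in\cJ$ if and only if $\tau(i)\notin e_i$. We claim that
\begin{equation}\label{eq:count}
N\,d_H(\tau,\pi)\le b_n+2n|\cJ| .
\end{equation}
We may assume $\tau\ne\pi$. Every nontrivial cycle of $\kappa$ contains a jump, so $|\cJ|\ge1$. Let $T_j$ consist of $j$ and its descendants.

Suppose that $\kappa(j)\ne j$ and $|T_j|<n$, and follow the cycle of $j$ backwards. Until we meet a jump, each step goes to a child. So we meet a jump within $n$ steps, and there are at most $n|\cJ|$ such vertices $j$. At most $b_n$ vertices have $|T_j|\ge n$ and $N-|T_j|\ge n$. Finally, no two of the sets $T_j$ with $|T_j|\ge n>N-|T_j|$ are disjoint. They are therefore strictly nested, and there are at most $n$ of them. This proves \eqref{eq:count}.

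\textbf{Few jumps are cheap:}
Let $r>0$ and $\eta\in(0,1]$. Call $i$ \emph{cheap} if $\gap_i(l)\le r$ for some $l\notin e_i\cup\cC_\eta$. We claim that
\begin{equation}\label{eq:cheap}
\P(i\text{ is cheap})\le Cr(\eta s)^{-2}.
\end{equation}
Condition on $\y$. For $i=N$, apply Lemma~\ref{lem:ties}(b) to $u$, which does not depend on $x_N$.

For $i<N$, the function $u$ depends on $x_i$, so we duplicate this point instead. For $a\ne b$, let $\Gamma(a,b)$ be the largest total inner product of a bijection from the points $x_{i'}$, $i'\notin\{i,N\}$, to the targets with indices in $[N]\setminus\{a,b\}$. The affine functions
\[
f_{ab}(x)=\langle x,y_a+y_b\rangle+\Gamma(a,b)
\]
do not depend on $x_i$. Writing inner products in terms of gaps, we find a number $\Theta$, independent of $a$ and $b$, such that
\[
f_{ab}(x_i)\le\Theta-\gap_i(a)-\gap_i(b).
\]
Equality holds if $a$ and $b$ lie in different components of $T\setminus e_i$, because rooting these components at $a$ and $b$ gives a bijection with zero gaps.

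Suppose that $i$ is cheap with witness $l$. Write $e_i=\{j,j'\}$, with $j$ in the component of $l$. Then $f_{jj'}(x_i)=\Theta$ is maximal, and $f_{lj'}(x_i)\ge\Theta-r$. The two slopes differ by $|y_l-y_j|\ge\eta s$. Lemma~\ref{lem:ties}(b), applied to $\max f_{ab}$ conditionally on the other points, proves \eqref{eq:cheap}.

\textbf{Conclusion:}
Since $\tau$ is injective, at most $|\cC_\eta|$ jumps land in $\cC_\eta$. Every other jump belongs to a cheap index or has a gap above $r$. By Lemma~\ref{lem:tree}(a),
\[
|\cJ|\le|\cC_\eta|+\#\{i\text{ cheap}\}+\frac{N\exc(\tau)}{2r}.
\]
Choose $\eta=\delta/n$ and $r=\eta^3s^2$. Then \eqref{eq:count}, \eqref{eq:cheap} and (A3) give
\[
\E\,d_H(\tau,\pi)\le C\delta+n^4\delta^{-3}s^{-2}\,\E\exc(\tau)\le C\delta+M(\delta)\,t,\qquad t=s^{-2}\,\E\exc(\tau).
\]
For small $t>0$, choose $\delta$ with $M(\delta)=t^{-1/2}$. This gives the bound $\omega(t)$. For larger $t$, it follows from $d_H\le1$ by enlarging the constant, and for $t=0$ from the uniqueness of $\pi$.
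\end{proof}

\subsection{Noise Thresholds}

Let $F(\x,\y)=\max_\tau\langle\x,\y_\tau\rangle$, with the unnormalized inner product. This function is convex in each cloud and $1$-Lipschitz in each $x_i$. Applying Lemma~\ref{lem:ties}(a) to one point at a time gives
\begin{equation}\label{eq:gain}
\E F(\x+t\bZ,\y)-\E F(\x,\y)\le CNt^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
\textbf{Upper bound:}
Write $F_t=F(\x+t\bZ,\y)$. Using $\pi^\sigma$ as a competitor at noise level $2\sigma$ gives $F_{2\sigma}\ge2F_\sigma-\langle\x,\y_{\pi^\sigma}\rangle$. Moreover, $\E F_\sigma\ge\E F_0$ by convexity. Hence
\begin{equation}\label{eq:excess}
\tfrac N2\,\E\exc(\pi^\sigma)\le\E(F_{2\sigma}-2F_\sigma+F_0)\le\E(F_{2\sigma}-F_0).
\end{equation}
By \eqref{eq:gain}, $\E\exc(\pi^\sigma)\le C\sigma^2=C\eps^2s^2$, and Theorem~\ref{thm:aeu} applies.

\textbf{Large noise:}
Let $J'$ be the cell map that Lemma~\ref{lem:tree} assigns to the first $N-1$ perturbed points. By exchangeability and Lemma~\ref{lem:tree}(a),
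\[
\err(\sigma)=\P\big(J(X)\ne J'(X+\sigma Z)\big).
\]
Lemma~\ref{lem:tree}(c) gives $\E\sum_jm_j^2\le2/N$. So the cells of $J$ with $m_j>R/N$ have expected total mass at most $2/R$. For the other cells, we apply Lemma~\ref{lem:cells}(c) to $J'$. For $s\le t\le1$ and $R=(t/s)^{1/2}$, we obtain
\begin{equation}\label{eq:leave}
\P\big(J(X)=J'(X+tZ)\big)\le\frac CR+\frac RN\cdot\frac{CR^k}{t^k}\le C\Big(\frac st\Big)^{1/2}.
\end{equation}
This proves $\err(\sigma)\ge1-C\eps^{-1/2}$, the case $\eps<1$ being trivial. The same proof gives \eqref{eq:leave} with $J$ in place of $J'$. Fix $C_0\ge1$ such that both probabilities are at most $\frac12$ for $C_0s\le t\le1$.

\textbf{Small noise:}
It remains to prove $\err(\sigma)\ge c\eps-Cs$ for $\eps<C_0$. We may assume $4C_0s\le1$. Let $p=\lceil C_0/\eps\rceil$, so that $C_0s\le2p\sigma\le4C_0s$. For $0\le a\le p$, the law of $(X+2a\sigma Z,\pm Z)$ is within total variation distance $Cs$ of the law of $(X,Z)$, by \eqref{eq:shift}. Thus
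\[
\P\big(J(X+2a\sigma Z)\ne J'(X+(2a\pm1)\sigma Z)\big)\le\err(\sigma)+Cs .
\]
Alternating between $J$ and $J'$ along $2p$ steps gives
\[
\tfrac12\le\P\big(J(X)\ne J(X+2p\sigma Z)\big)\le2p\,(\err(\sigma)+Cs).
\]
Since $p\le2C_0/\eps$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
\textbf{Upper bound:}
We may assume $\eps\le\frac12$. Condition on $\x$ and $\y$. The function $\varphi(y)=\max_i(\langle x_i,y\rangle-u(x_i))$ is convex and $1$-Lipschitz. For every cloud $\y'$, we have
\[
F(\x,\y')\le\sum_iu(x_i)+\sum_j\varphi(y_j'),
\]
with equality at $\y'=\y$ by Lemma~\ref{lem:tree}(a). Put $\partial^2_\xi\varphi(y)=\varphi(y+\xi)+\varphi(y-\xi)-2\varphi(y)$. The argument for \eqref{eq:excess} and the convexity of $\varphi$ give
\[
\tfrac N2\,\E\exc(\tilde\pi^\sigma)\le\tfrac12\sum_j\E\,\partial^2_{2\sigma Z}\varphi(y_j)\le\eps\sum_j\E\,\partial^2_{sZ}\varphi(y_j).
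\]
For $|\xi|\le r$, we have $\partial^2_\xi\varphi(y)\le Cr^{2-d}\Delta\varphi(B(y,2r))$, where $\Delta\varphi$ is the distributional Laplacian. Indeed, the Hessian measure of $\varphi$ is bounded by its trace. After subtracting an affine function, two applications of Poincar\'e's inequality therefore bound the mean of $|\varphi|$ on $B(y,2r)$ by this quantity. For a convex function, this mean controls the supremum of $|\varphi|$ on $B(y,r)$, see \cite[Section~6.3]{eg}.

Take $r=s(1+|Z|)$. By separation, the balls $B(y_j,2r)$ overlap at most $C(1+|Z|)^d$ times. By the Lipschitz bound, $\Delta\varphi(B(0,1+2r))\le C(1+|Z|)^{d-1}$. The last sum is thus at most $Cs^{2-d}=CNs^2$. Hence $\E\exc(\tilde\pi^\sigma)\le C\eps s^2$, and Theorem~\ref{thm:aeu} applies.

\textbf{Lower bound:}
Assume $\eps\ge1$, and again condition on $\x$ and $\y$. Cover the unit ball by at most $Cr^{-d}$ disjoint cubes of side $r=\sqrt{s\sigma}$. Let $y_j$ and $y_l$ lie in the same cube, and let $i=\pi^{-1}(j)$. Exchanging the $j$th and $l$th points of $\y+\sigma\bZ$ changes its law by at most $Cr/\sigma$ in total variation. So
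\[
\P(\tilde\pi^\sigma(i)=j)\le\P(\tilde\pi^\sigma(i)=l)+Cr/\sigma .
\]
Averaging over the $N_j$ indices $l$ in the cube of $y_j$ bounds the left side by $1/N_j+Cr/\sigma$. Averaging over $j$ gives
\[
1-\E\,d_H(\tilde\pi^\sigma,\pi)\le C(s/r)^d+Cr/\sigma\le C\eps^{-1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
We condition on $\y$ and choose $\rho$ lower semicontinuous.

\textbf{Upper bounds:}
Let $\bZ'$ be an independent copy of $\bZ$. The competitors $\pi$ and $\pi^\sigma$ give
\[
F(\x+\sigma\bZ+\sigma\bZ',\y)\ge\langle\x+\sigma\bZ+\sigma\bZ',\y_\pi\rangle+\sigma\langle\bZ',\y_{\pi^\sigma}-\y_\pi\rangle_+ .
\]
Take expectations, and use \eqref{eq:gain} and separation. This yields $c\sigma s\,\P(\pi^\sigma\ne\pi)\le CN\sigma^2$ for every $\sigma>0$, which is the first upper bound.

If $\sqrt NR_*\le\sigma$, then $\x$ is within Euclidean distance $\sigma$ of an open half-space on which $\pi$ is not optimal. In that case, $\P(\pi^\sigma\ne\pi\mid\x)\ge c$. Taking $\sigma=ts/N$ gives the second upper bound.

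\textbf{Tree edges have large facets:}
We claim that
\begin{equation}\label{eq:facets}
\E\sum_{e\in T}w_e\ell_e\ge c/s .
\end{equation}
Apply Lemma~\ref{lem:cells}(b) with $t=C_0s$ and with $h(j)$ the $j$th unit vector. By \eqref{eq:leave} for $J$, we get $\E\sum_ew_e\ell_e\ge c/s$ once $N\ge C$. By Lemma~\ref{lem:cells}(a), the edges with $\ell_e>C_1s$ contribute at most $\Lambda/(C_1s)$. For large $C_1$, the remaining \emph{short} edges thus satisfy $\E\sum_{\text{short}}w_e\ge c/s^2$.

Choose an endpoint $j_e$ of each edge. By separation, each vertex lies on at most $C$ short edges, so
\[
\sum_{\text{short}}\deg(j_e)\le C\sum_ew_e\le C/s^2 .
\]
By Kirchhoff's formula \cite[Chapter~4]{lp}, $\P(e\in T\mid\psi)$ is $w_e$ times the effective resistance between the ends of $e$. It is therefore at least $w_e/\deg(j_e)$. The Cauchy--Schwarz and Jensen inequalities now give
\[
\E\sum_{e\in T}w_e\ell_e\ge cs\,\E\sum_{\text{short}}\frac{w_e^2}{\deg(j_e)}\ge cs^3\Big(\E\sum_{\text{short}}w_e\Big)^2\ge c/s .
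\]

\textbf{Lower bounds:}
For $a\ne b$, define the margin
\[
\mu_{ab}=\frac{\langle x_a-x_b,\ y_{\pi(a)}-y_{\pi(b)}\rangle}{|y_{\pi(a)}-y_{\pi(b)}|}\ge0,\qquad\mu=\min_{a\ne b}\mu_{ab}.
\]
Let $e_i=\{j,l\}$. If $x_N\in\Lag_j\cup\Lag_l$, then $\{\pi(i),\pi(N)\}=e_i$, and $\mu_{iN}$ is the distance from $x_N$ to the hyperplane between the two cells. Near almost every point of their common facet, these two cells fill the space. Fatou's lemma thus gives
\[
\liminf_{t\downarrow0}t^{-1}\P(\mu_{iN}<t)\ge2\,\E\,w_{e_i}\ell_{e_i}.
\]
For fixed $N$, two different margins are both below $t$ with probability $O(t^2)$. Indeed, for each value of $\pi$ they are linearly independent linear forms in $\x$, and marginals of log-concave densities are bounded. Exchangeability, Bonferroni's inequality and \eqref{eq:facets} yield
\[
\liminf_{t\downarrow0}t^{-1}\P(\mu<t)\ge\binom N2\frac2{N-1}\,\E\sum_{e\in T}w_e\ell_e\ge cN/s .
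\]

Next, $\P(\mu\ge t)=N!\,\P(\pi=\mathrm{id},\ \mu\ge t)$, and the latter event is given by linear inequalities in $(\x,t)$. Marginals of log-concave functions are log-concave \cite{prekopa}. So $\log\P(\mu\ge t)$ is concave in $t\ge0$, and it vanishes at $0$. It follows that
\[
\P(\mu\ge t)\le e^{-cNt/s}\qquad\text{for all }t>0 .
\]
If $\mu<\sigma$, the noise makes the corresponding margin of $\pi$ negative with probability at least $\frac15$. A transposition then improves on $\pi$. Hence $\P(\pi^\sigma\ne\pi)\ge\frac15(1-e^{-cN\eps})$. Moving a single point also shows $R_*\le\mu/\sqrt N$, which gives the remaining bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:uniform}]
After translation and rescaling, (A1)--(A3) hold with $k=d$. For $d\ge3$, we have $\E\W_2^2\le CN^{-2/d}$ by \cite{gt}, and Theorem~\ref{thm:aeu} applies. For $d=2$, we have $\E\W_2^2\ge cN^{-1}\log N$ by \cite{akt}. Take $\tau_N=\pi^\sigma$ with $\sigma=N^{-1/2}(\log N)^{1/4}$, and apply Theorem~\ref{thm:threshold}.
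\end{proof}

\section{Related Work}\label{app:related}

\paragraph{Lazy linear couplings.}
The coupling and the question studied here come from \cite{pds}. The diagnostic in Appendix~C.2 of that paper uses $N=512$ points on surfaces. Its noise levels correspond to $\sigma\sqrt N\approx0.02,\ 0.2,\ 3.4,\ 6.8$, with agreement rates $0.93,\ 0.57,\ 0.02,\ 0.01$. This fits Theorem~\ref{thm:threshold}, although the barycentric reference used there does not satisfy (A1). Planted matching \cite{knw} compares a cloud with a noisy copy of itself. In that setting, the noiseless solution is the identity and has zero cost. Here, the noiseless solution is itself a random optimal matching.

\paragraph{Essential uniqueness and chaos.}
Aldous \cite{aldous} introduced asymptotic essential uniqueness and proved it, without a rate, for independent costs. Aldous and Percus \cite{ap} observed numerically a cubic relation between excess cost and Hamming distance for Euclidean minimum matchings and tours. Theorem~\ref{thm:aeu} proves a polynomial relation for the bipartite quadratic problem when $k\ge3$, but does not identify the exponent. Krishnan and Ray \cite{kr} prove uniqueness and absence of chaos for monomer-dimer ground states on $\mathbb Z^d$. Their argument relies on monomers, which perfect matchings do not allow. Chatterjee and Ray \cite{cr} study a different notion of stability, in which single inputs are resampled. We are not aware of an earlier quantitative bound of the type of Theorem~\ref{thm:aeu} for Euclidean bipartite matching in dimension at least two.

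\paragraph{Spanning trees.}
The tree attached to an $(N-1)\times N$ transport problem appears in the tropical Cramer rule \cite{rst}. Caracciolo, Sicuro and Sportiello \cite{css} obtain spanning trees from families of optimal assignments and conjecture uniform spanning tree limits in the plane. Mordant \cite{mordant} uses the matrix-tree theorem to compute the law of the dual variables for independent costs. Lemma~\ref{lem:tree} belongs to this circle of ideas and serves us as a tool. Theorem~\ref{thm:backbone} is a finite, quantitative form of one-endedness. That property is known for lattices \cite{pemantle}, under isoperimetric conditions that imply transience \cite{hutch,lms}, and for one-ended recurrent unimodular graphs \cite{eh}. Our networks are finite, have no symmetry, and are controlled only through Lemma~\ref{lem:cells}. Proposition~\ref{prop:network} is designed for this situation and includes the borderline case $k=2$.

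\end{document}
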